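\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{ }
  {\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\newtheoremstyle{namedrm}{}{}{}{}{\bfseries}{.}{ }
  {\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\theoremstyle{named}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{namedrm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fr}{\mathfrak{g}}
\newcommand{\vt}{\vartheta}
\newcommand{\veps}{\varepsilon}
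\newcommand{\w}{\omega}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mcO}{\mathcal{O}}

\title{A Short Proof of the Growth of Entropic Sigma Flows\\
by Dual Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cassel, Boll, Petra, Albers
and Schn\"orr that low-frequency solutions of the \textit{entropic sigma flow}
are unbounded in $L^2$. In dual affine coordinates, one integration by parts
and the Cauchy--Schwarz inequality suffice. The estimate of third derivatives
on which the original argument rests is not needed. We obtain an explicit
exponential rate and a larger frequency range that does not depend on the
number of labels.

The original statement needs a correction. Its proof tacitly assumes that the
state is not identically the barycenter and that the volume form of the domain
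does not depend on time. We prove the theorem under the first assumption and a
relaxed form of the second, and we show by counterexamples that it is false if
either one is omitted.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} sigma flows, harmonic maps,
information geometry, dual coordinates, data labeling.}

\section{Introduction}

\subsection{Overview, Motivation}\label{sec:overview}

The \textit{sigma flow} of \cite{CBPAS} evolves a map from a closed manifold
$M$ into the open probability simplex, while the metric $h_t$ of $M$ adapts to
the current state. To label data, the state has to move away from the
barycenter towards the boundary of the simplex, and an entropic potential is
added for this purpose. The result that supports this design is
\cite[Thm.~4.19]{CBPAS}.\footnote{This is the theorem entitled `entropic sigma
flow: convergence' in Section~4.4. All our references and comments concern the
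arXiv text.} In terms of the exponential coordinates $\vt_t$ of the state, it
asserts:
\begin{quote}
If a solution exists for all time and $\vt_t$ always consists of low-frequency
eigenfunctions of $\Delta_{h_t}$, then the $L^2$-norm of $\vt_t$ is unbounded.
\end{quote}
The original argument differentiates an entropy functional along the flow and
finds a positive derivative. It uses two assumptions which the statement does
not list.
\begin{enumerate}
\item[(1)] \textit{The state is not identically the barycenter.} The stationary
solution $\vt\equiv0$ meets all stated hypotheses and is bounded.
\item[(2)] \textit{The volume form of $h_t$ does not depend on time.} The
functional is an integral with respect to this form, but only the integrand is
differentiated. For general $h_t$ there are nonconstant \textit{time-periodic}
solutions which meet all stated hypotheses
(Proposition~\ref{prop:periodic}).
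\end{enumerate}
The literal statement is therefore false. The \textit{goal of this paper} is a
simple and complete proof under assumption (1) and a relaxed form of (2). We
keep the original generality in all other respects: the manifold, the number of
labels and the parameters are arbitrary, the metric may depend on the state,
and the whole set of low frequencies is admitted.

\subsection{Related Work}

\subsubsection{Sigma Flows}

Sigma flows combine the Beltrami framework \cite{SKM} with assignment flows
\cite{APSS,SS}, whose convergence on graphs is analyzed in \cite{ZZS}. The only
earlier argument we know for the theorem above is the original one. It reduces
the claim to a uniform bound for the matrix
$\fr_{ij}+\frac12\theta^k\partial_k\fr_{ij}$, where $\fr$ is the Fisher--Rao
metric. Since $\theta$ is unbounded, this takes a lengthy entrywise estimate
\cite[Lemma~4.9]{CBPAS}, and the resulting constant grows quadratically with
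the number of labels.

We take two ingredients from that paper. One is the entropy functional
\cite[Prop.~4.10]{CBPAS}, whose integrand we shift by a constant. The other is
the expression of the tension field as the mean of two Laplacians
\cite[Props.~4.3 and~4.14]{CBPAS}. It is derived there for the unregularized
metric, with numerical evaluation in mind, and is not used for the theorem.

\subsubsection{Information Geometry and Geometric Flows}

Dual affine coordinates are a standard tool of information geometry \cite{AN}.
They also serve to simplify sigma models with Hessian targets in physics; see,
e.g., \cite[Sec.~2.3]{MV}. The bound $\fr\preceq\frac12\II$ is classical
\cite{Boe} and occurs as one step in the proof of \cite[Lemma~4.9]{CBPAS}. Our
periodic example combines two familiar devices: a differential operator with
trigonometric polynomials as eigenfunctions, as for Ince's equation \cite{MW},
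and a solution that moves by diffeomorphisms, as for steady Ricci solitons
\cite{Ham}. These references are given for credit; our proofs do not rely on
them.

\subsection{Contribution and Organization}

Our observation is that the low-frequency hypothesis controls the
\textit{Laplacian} of $\vt$, whereas the original argument uses it only to
control the \textit{gradient}. Dual coordinates let us put both spatial
derivatives on a single factor $\vt$. The other factor then involves no
derivative of the Fisher--Rao metric, so the bound $\fr\preceq\frac12\II$ is
enough.

\begin{description}
\item[Section \ref{sec:geometry}] fixes notation and records the elementary
bounds.
\item[Section \ref{sec:flow}] defines the flow, and states and proves the
theorem.
\item[Section \ref{sec:example}] shows that assumption (2) cannot simply be
omitted. The proof of the theorem does not use this section.
\item[Section \ref{sec:conclusion}] concludes the paper.
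\end{description}

\section{Information Geometry}\label{sec:geometry}

\subsection{Basic Notation}

Throughout, $M$ is a connected, oriented, closed manifold, $c\ge2$ is the
number of labels, and $\veps,m^2>0$ are fixed. A metric $h$ on $M$ has the
volume form $\w_h$ and the Laplace--Beltrami operator $\Delta_h$. The latter is
symmetric on $L^2(M,\w_h)$, with eigenvalues
$0=\lambda_0>\lambda_1\ge\lambda_2\ge\dotsb$ and orthonormal eigenfunctions
$\phi_n$. It acts componentwise on vector-valued functions. We write $u\cdot v$
and $|u|$ for the Euclidean inner product and norm on $\R^{c-1}$, and
\[
\|u\|_h^2=\int_M|u|^2\,\w_h,\qquad u\colon M\to\R^{c-1}.
\]
An index that occurs both as a subscript and as a superscript is summed from
$1$ to $c-1$.

\subsection{Dual Coordinates on the Probability Simplex}

We identify a positive probability vector $(p_0,\dots,p_{c-1})$ with its
exponential coordinates $\theta^i=\log(p_i/p_0)$, so that $\theta$ ranges over
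$\R^{c-1}$ and the barycenter is $\theta=0$. The log-partition function, the
Fisher--Rao metric and the regularized metric are
\begin{equation}
\psi(\theta)=\log\Big(1+\sum_{i=1}^{c-1}e^{\theta^i}\Big),\qquad
\fr_{ij}=\psi_{ij}=p_i\delta_{ij}-p_ip_j,\qquad
G=\fr+\veps\II,
\end{equation}
where subscripts of $\psi$ denote partial derivatives. The metric $G$, called
$\fr_\veps$ in \cite{CBPAS}, has the Christoffel symbols
$\Gamma^i_{jk}=\frac12(G^{-1})^{il}\psi_{ljk}$. The \textit{dual coordinates}
and the \textit{regularized negative entropy} are
\begin{equation}
q(\theta)=\nabla\psi(\theta)-\nabla\psi(0)+\veps\theta,\qquad
F(\theta)=\theta\cdot\nabla\psi(\theta)-\psi(\theta)+\log c
+\frac\veps2|\theta|^2 .
\end{equation}
Both vanish at $\theta=0$, and their derivatives are
\begin{equation}\label{eq:derivatives}
Dq(\theta)=G(\theta),\qquad \nabla F(\theta)=G(\theta)\theta .
\end{equation}

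\begin{lemma}[elementary bounds]\label{lem:bounds}
Set $K=\veps+\frac12$. For all $\theta\in\R^{c-1}$,
\begin{equation}
\veps\II\preceq G(\theta)\preceq K\II,\qquad
|q(\theta)|\le K|\theta|,\qquad
\frac\veps2|\theta|^2\le F(\theta)\le\frac K2|\theta|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\R^{c-1}$, put $v_0=0$. Then
\[
0\le v\cdot\fr v=\sum_{0\le i<j<c}p_ip_j(v_i-v_j)^2
\le2\sum_{0\le i<c}p_i(1-p_i)v_i^2\le\tfrac12|v|^2 .
\]
This is the first claim. The others follow by integrating
\eqref{eq:derivatives} along the segment from $0$ to $\theta$.
\end{proof}

\section{Entropic Sigma Flow}\label{sec:flow}

\subsection{The Flow and Its Low Frequencies}

The next two definitions restate the setting of
\cite[Def.~4.18 and Thm.~4.19]{CBPAS} in exponential coordinates.

\begin{definition}[entropic sigma flow]\label{def:flow}
Let $\mcO$ assign a Riemannian metric on $M$ to every state in
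$C^\infty(M,\R^{c-1})$, such that all these metrics are bounded below by one
fixed metric. A \textit{global solution} of the entropic sigma flow is a smooth
map $\vt\colon(0,\infty)\times M\to\R^{c-1}$, with initial state
$\vt_0=\lim_{t\to0^+}\vt_t$, which satisfies
\begin{equation}\label{eq:flow}
\partial_t\vt^i=\Delta_{h_t}\vt^i
+\Gamma^i_{jk}(\vt)\la\dd\vt^j,\dd\vt^k\ra_{h_t}+m^2\vt^i,
\qquad h_t=\mcO(\vt_t).
\end{equation}
\end{definition}

\begin{definition}[low-frequency solution]\label{def:low}
Let $c_2=\frac12\big(1+\frac{c^2-1}{e}\big)$. A global solution is a
\textit{low-frequency solution} if, for every $t>0$, each component of $\vt_t$
is a linear combination of the eigenfunctions $\phi_n$ of $\Delta_{h_t}$ with
index in
\begin{equation}\label{eq:aleph}
\aleph=\{n\in\N_0\colon c_2\lambda_n+\veps(\lambda_n+m^2)>0\}.
\end{equation}
\end{definition}

We abbreviate $\w_t=\w_{h_t}$ and set
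\begin{equation}\label{eq:gamma}
\kappa=\frac{\veps m^2}{\veps+c_2},\qquad
\gamma=\frac{\veps m^2}{K}-\kappa .
\end{equation}
Then $n\in\aleph$ means $|\lambda_n|<\kappa$, and $\gamma>0$ because
$c_2>\frac12$.

\subsection{Growth of Low-Frequency Solutions}

The following inequality is the key step. It holds for every choice of $\mcO$.

\begin{proposition}[entropy inequality]\label{prop:key}
Every solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:key}
\int_M\partial_t\big(F(\vt_t)\big)\,\w_t
\;\ge\;\veps m^2\|\vt_t\|_{h_t}^2
-K\|\vt_t\|_{h_t}\|\Delta_{h_t}\vt_t\|_{h_t}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\Delta=\Delta_{h_t}$, $G=G(\vt)$ and $q=q(\vt)$. By the chain rule,
$\Delta q_i=G_{ij}\Delta\vt^j+\psi_{ijk}\la\dd\vt^j,\dd\vt^k\ra_{h_t}$.
Multiplying \eqref{eq:flow} by $G$ therefore gives
\begin{equation}\label{eq:dual}
G\,\partial_t\vt=\tfrac12(G\Delta\vt+\Delta q)+m^2G\vt .
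\end{equation}
Take the inner product with $\vt$ and integrate. By \eqref{eq:derivatives} and
the symmetry of $G$ and of $\Delta$,
\[
\int_M\partial_t\big(F(\vt)\big)\,\w_t
=\int_M\tfrac12(G\vt+q)\cdot\Delta\vt\;\w_t
+m^2\int_M\vt\cdot G\vt\;\w_t .
\]
Lemma~\ref{lem:bounds} gives $\frac12|G\vt+q|\le K|\vt|$ and
$\vt\cdot G\vt\ge\veps|\vt|^2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[entropic sigma flow: growth]\label{thm:main}
Let $\vt$ be a low-frequency solution with $\vt_0\not\equiv0$.
\begin{enumerate}
\item[(a)] If $\w_t$ does not depend on $t$, then
$\|\vt_t\|_{h_t}\to\infty$ at least as fast as a multiple of $e^{\gamma t}$.
\item[(b)] More generally, let $\w_t$ be $C^1$ on $(0,\infty)\times M$, and let
$\rho$ be any continuous function with $\partial_t\w_t\ge-2\rho(t)\,\w_t$. Then
\begin{equation}\label{eq:growth}
\|\vt_t\|_{h_t}\ge\sqrt{\frac\veps K}\,
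\exp\Big(\int_s^t\big(\gamma-\rho(r)\big)\dd r\Big)\|\vt_s\|_{h_s},
\qquad 0<s\le t.
\end{equation}
In particular, $\|\vt_t\|_{h_t}$ is unbounded whenever
\begin{equation}\label{eq:volume}
\limsup_{t\to\infty}\int_1^t\big(\gamma-\rho(r)\big)\dd r=\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from (b) with $\rho=0$. Since the $\phi_n$ are orthonormal and
$|\lambda_n|<\kappa$ for $n\in\aleph$,
\begin{equation}\label{eq:bernstein}
\|\Delta_{h_t}\vt_t\|_{h_t}\le\kappa\|\vt_t\|_{h_t}.
\end{equation}
By Lemma~\ref{lem:bounds}, the function $\Phi(t)=\int_MF(\vt_t)\,\w_t$ lies
between $\frac\veps2\|\vt_t\|_{h_t}^2$ and $\frac K2\|\vt_t\|_{h_t}^2$. Using
\eqref{eq:key}, \eqref{eq:bernstein} and $F\ge0$, we obtain
\[
\Phi'=\int_M\partial_t\big(F(\vt_t)\big)\,\w_t+\int_MF(\vt_t)\,\partial_t\w_t
\ge K\gamma\|\vt_t\|_{h_t}^2-2\rho\,\Phi
\ge2(\gamma-\rho)\Phi .
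\]
Hence $\Phi(t)\ge\Phi(s)\exp\big(2\int_s^t(\gamma-\rho)\big)$, which implies
\eqref{eq:growth}. Finally, $\|\vt_s\|_{h_s}>0$ for small $s>0$, because
$\vt_s\to\vt_0\not\equiv0$.
\end{proof}

\begin{remark}[admissible metrics]
Part (a) covers fixed metrics and all state-dependent metrics with a fixed
volume form, with no regularity assumption on $\mcO$. In part (b), a function
$\rho$ always exists since $M$ is compact, so \eqref{eq:growth} applies to
every smooth family $h_t$. Condition \eqref{eq:volume} holds, for instance, if
the volume form is nondecreasing, or if it shrinks at a relative rate bounded
by a constant less than $2\gamma$.
\end{remark}

\begin{remark}[frequency range and rate]
The low-frequency hypothesis enters only through \eqref{eq:bernstein}, and
$c_2$ only through $c_2>\frac12$. The theorem thus remains true, with the
corresponding $\gamma$, when $c_2$ is replaced by any number greater than
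$\frac12$, regardless of the number of labels. The gap $\gamma>0$ also supplies
a step that is missing in \cite{CBPAS}, where unboundedness is inferred from
strict monotonicity of the functional alone.
\end{remark}

\section{A Time-Periodic Low-Frequency Solution}\label{sec:example}

The hypothesis $\vt_0\not\equiv0$ excludes the stationary solution
$\vt\equiv0$. We now show that some hypothesis on the volume form is needed as
well. The example is a traveling wave on the torus
$\TT^2=(\R/2\pi\mathbb{Z})^2$, with coordinates $(x,y)$, which carries its
metric along.

\begin{proposition}[failure without a volume condition]\label{prop:periodic}
Let $M=\TT^2$, $c\ge2$ and $m^2=4$. For every sufficiently large $\veps$, there
are a map $\mcO$ as in Definition~\ref{def:flow} and a nonconstant
low-frequency solution such that $\vt_t$ and $h_t$ are smooth and periodic in
$t$. In particular, $\vt_t$ is bounded in $L^2$, both for $\w_t$ and for any
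fixed volume form.
\end{proposition}

\begin{proof}
\textit{The metric.} Put $a=3+\cos2x$ and
\[
A=a+\cos x+\sin x>0,\qquad
v=\int_0^{2\pi}\frac{\sin2x}{A}\,\dd x\Big/\int_0^{2\pi}\frac{\dd x}{A},\qquad
B=v-\sin2x-A'.
\]
Clearly $v<1$. Also $v>0$, since averaging the integrand over the points
$\pm x$ and $\pi\pm x$ gives
\[
\int_0^{2\pi}\frac{\sin2x}{A}\,\dd x
=\int_0^{2\pi}\frac{a\sin^22x}{(a^2-1)^2-\sin^22x}\,\dd x,\qquad a\ge2 .
\]
The choice of $v$ ensures $\int_0^{2\pi}B/A\,\dd x=0$. Hence
$W(x)=\exp\int_0^xB/A$ is $2\pi$-periodic, and
\[
h=A^{-1}(\dd x^2+W^2\dd y^2)
\]
is a metric on $\TT^2$. For functions $u$ of $x$ alone,
$\Delta_hu=\frac AW(Wu')'=Au''+Bu'$.

\smallskip
\textit{The profile.} With $P=1+4\cos x+v\sin x$ and $Q=1-v\cos x+2\sin x$, one
has $A=P\cos x+Q\sin x$ and $B=P\sin x-Q\cos x$. It follows that
\[
\Delta_h\cos x=-P,\qquad\Delta_h\sin x=-Q .
\]
Thus $\Delta_h$ preserves the span of $1,\cos x,\sin x$, where it has the three
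distinct eigenvalues $0$ and $-3\pm\sqrt{1-v^2}$. All of them exceed $-4=-m^2$,
so they satisfy the inequality in \eqref{eq:aleph} for sufficiently large
$\veps$. Fix such an $\veps$. The function $f=\cos x+\frac14$ then contains
only low frequencies, and
\begin{equation}\label{eq:profile}
\Delta_hf+4f=vf' .
\end{equation}

\smallskip
\textit{The motion.} Let $\one=(1,\dots,1)\in\R^{c-1}$. Since $\psi$ is
invariant under permutations of the coordinates, the smooth function
$\beta(r)=\sum_{j,k}\Gamma^i_{jk}(r\one)$ does not depend on $i$. By
\eqref{eq:profile}, the right-hand side of \eqref{eq:flow} for the state
$\vt_0=\eta f\one$ and the metric $h$ equals
\[
V\partial_x\vt_0,\qquad\text{where}\quad V=v+\eta\,\beta(\eta f)Af' .
\]
Choose $\eta>0$ so small that $V>0$. The flow $\xi_t$ of the vector field
$V(x)\partial_x$ is then periodic, with minimal period
$T=\int_0^{2\pi}\dd x/V$. Set
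\[
\vt_t=\vt_0\circ\xi_t,\qquad h_t=\xi_t^*h .
\]
We have $\partial_t\vt_t=(V\partial_x\vt_0)\circ\xi_t$. The right-hand side of
\eqref{eq:flow} commutes with the simultaneous pullback of state and metric, so
the differential equation holds. Pullback also maps eigenfunctions of
$\Delta_h$ to eigenfunctions of $\Delta_{h_t}$ with the same eigenvalues, so
the low-frequency condition holds for all $t$.

The states $\vt_t$, $0\le t<T$, are pairwise distinct, because their first
components attain their maxima on different circles $\xi_{-t}(\{x=0\})$. We may
therefore define $\mcO(\vt_t)=h_t$, and let $\mcO$ take the value $h$ on all
other states. By compactness of $[0,T]\times\TT^2$, these metrics have a common
positive definite lower bound.
\end{proof}

\begin{remark}[smooth dependence on the state]
Requiring $\mcO$ to be smooth does not exclude the example. The orbit
$\{\vt_t\}$ is a smoothly embedded circle in the Hilbert space
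$L^2(\TT^2,\R^{c-1})$. One can extend $\vt_t\mapsto h_t$ by the retraction of a
tubular neighborhood and interpolate linearly to $h$ with a smooth cutoff. This
preserves the lower bound.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}

The growth of low-frequency solutions follows from the dual form
\eqref{eq:dual} of the flow and the bounds $\veps\II\preceq G\preceq K\II$.
Apart from the stationary barycenter, the only obstruction for a smoothly
varying metric is a sufficiently fast local contraction of the volume form.
Proposition~\ref{prop:periodic} shows that this obstruction occurs.

\subsection{Further Work}

As in \cite{CBPAS}, global existence and the persistence of low frequencies are
hypotheses of the theorem. It would be useful to derive them from properties of
$\mcO$ and of the initial state. Our periodic example requires a large $\veps$,
and we do not know whether such examples exist for every $\veps>0$.

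\begin{thebibliography}{CBP{$^+$}25}

\bibitem[AN00]{AN}
S.-I. Amari and H.~Nagaoka, \emph{Methods of Information Geometry}, Amer. Math.
Soc., 2000.

\bibitem[{\AA}PSS17]{APSS}
F.~{\AA}str\"om, S.~Petra, B.~Schmitzer, and C.~Schn\"orr, \emph{Image Labeling
by Assignment}, J. Math. Imaging Vision \textbf{58} (2017), no.~2, 211--238.

\bibitem[B\"oh92]{Boe}
D.~B\"ohning, \emph{Multinomial Logistic Regression Algorithm}, Ann. Inst.
Statist. Math. \textbf{44} (1992), 197--200.

\bibitem[CBP{$^+$}25]{CBPAS}
J.~Cassel, B.~Boll, S.~Petra, P.~Albers, and C.~Schn\"orr, \emph{Sigma Flows
for Image and Data Labeling and Learning Structured Prediction}, J. Math.
Imaging Vision \textbf{67} (2025), no.~6, article 54; arXiv:2408.15946.

\bibitem[Ham88]{Ham}
R.~S. Hamilton, \emph{The Ricci Flow on Surfaces}, Mathematics and General
Relativity, Contemp. Math., vol.~71, Amer. Math. Soc., 1988, pp.~237--262.

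\bibitem[MV10]{MV}
T.~Mohaupt and O.~Vaughan, \emph{Non-extremal Black Holes, Harmonic Functions,
and Attractor Equations}, arXiv:1006.3439 (2010).

\bibitem[MW79]{MW}
W.~Magnus and S.~Winkler, \emph{Hill's Equation}, Dover, 1979.

\bibitem[SKM98]{SKM}
N.~Sochen, R.~Kimmel, and R.~Malladi, \emph{A General Framework for Low Level
Vision}, IEEE Trans. Image Process. \textbf{7} (1998), no.~3, 310--318.

\bibitem[SS21]{SS}
F.~Savarino and C.~Schn\"orr, \emph{Continuous-Domain Assignment Flows}, Europ.
J. Appl. Math. \textbf{32} (2021), no.~3, 570--597.

\bibitem[ZZS22]{ZZS}
A.~Zern, A.~Zeilmann, and C.~Schn\"orr, \emph{Assignment Flows for Data
Labeling on Graphs: Convergence and Stability}, Information Geometry
\textbf{5} (2022), 355--404.

\end{thebibliography}

\end{document}
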